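# Contextual Bandits Robust to Adversarial Attacks: The Regret Frontier of Every Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies contextual bandits against an attacker who sees the chosen arm and then alters its observed reward, with total alteration at most $C$. For every finite policy class $\Pi$, without realizability, we determine how regret must grow with an unknown $C$. Fix a target $B\gtrsim\sqrt{KT\log(|\Pi|T)}$ for the regret without attack, where $K$ is the number of arms and $T$ is the horizon. The best guarantee under attack is then $B+D(B/C)$, for an explicit combinatorial function $D$, up to powers of $\log T$ and a constant inside $D$. One algorithm attains it for all $C\le B$ at once. This holds in stochastic and in adversarial environments. It also holds on every individual context sequence, with an extra and nearly necessary factor $\log|\Pi|$.

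A trichotomy follows. With two arms, i.i.d. contexts and adversarial rewards, every nontrivial VC class has known-budget minimax regret $\tilde\Theta(\sqrt T+C)$, $\tilde\Theta(\sqrt T+C^{2/3}T^{1/3})$ or $\tilde\Theta(\sqrt{CT})$. For unknown $C\le\sqrt T$ and near-optimal regret without attack, the corresponding rates are $\tilde\Theta(\sqrt T)$, $\tilde\Theta(\sqrt T+C^2)$ and $\tilde\Theta(C\sqrt T)$.

## 1 Introduction

A bandit learner may face *corruption*, which is fixed before its arm is drawn (Lykouris et al., 2018), or an *attack*, which is chosen afterwards (Jun et al., 2018). Wang et al. (2024) show that a known attack budget $C$ costs $\Theta(KC)$ regret in multi-armed bandits (MAB). For an unknown budget, their bounds include an additive one, $\tilde O(\sqrt{KT}+KC^2)$, and a multiplicative one, $\tilde O(KC\sqrt T)$.

Their lower bounds for unknown $C$ constrain the exponents in bounds of a prescribed form. They do not give the regret at each $C$. In MAB, neither form is the true dependence: tuning for the budget $\sqrt{T/K}$ gives regret $\tilde O(\sqrt{KT})$ at every smaller budget. So it remains to ask what the true dependence on $C$ is, and which feature of a problem decides it.

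**Contextual bandits with adversarial attacks.** We answer both questions for a learner who competes with an arbitrary class of $N$ policies. MAB is the case of constant policies. The two forms above turn out to be exact, each for its own family of classes.

**Contributions.**

*Known attack budget case.* In §4 we modify EXP4 so that it discards a few observations. With adversarial contexts and rewards, the attack adds
$$O\Big(\mathfrak e\,C\,\ln\big(1+\sqrt{KT/C}\,/\,\mathfrak e\big)\Big)$$
to its regret, where $\mathfrak e$ is the eluder dimension of the class. This expression is nearly additive for small $\mathfrak e$ and becomes $\sqrt{KTC}$ for large $\mathfrak e$. For fixed $K$, it is optimal up to a constant for every class.

*Unknown attack budget case.* In §5 we attain the whole trade-off between regret without attack and regret under attack. With adversarial rewards, our algorithm competes on each context sequence with every algorithm that knows the sequence in advance. Table 1 gives the resulting classification of VC classes.

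*Lower bounds.* The bounds in §3 apply to every algorithm and assume no form for its regret.

**Table 1.** Optimal regret, up to powers of $\log T$, for two arms, i.i.d. contexts and a fixed VC class (Theorem 11). In the "unknown" columns, the regret without attack must be $\tilde O(\sqrt T)$, and $1\le C\le\sqrt T$.

| Policy class | Stochastic rewards, known $C$ | Stochastic rewards, unknown $C$ | Adversarial rewards, known $C$ | Adversarial rewards, unknown $C$ |
|---|---|---|---|---|
| Finite | $\sqrt T+C$ | $\sqrt T$ | $\sqrt T+C$ | $\sqrt T$ |
| Infinite, finite star number (thresholds) | $\sqrt T+C$ | $\sqrt T$ | $\sqrt T+C^{2/3}T^{1/3}$ | $\sqrt T+C^2$ |
| Infinite star number (intervals) | $\sqrt{CT}$ | $C\sqrt T$ | $\sqrt{CT}$ | $C\sqrt T$ |

*Result separation between corruption and attack.* Corrupted rewards are just another adversarial sequence. Hence EXP4 has regret $O(\sqrt{KT\ln N}+C')$ under an unknown total corruption $C'$, for every finite class. With a known budget, the two models differ by a factor $K$ in MAB. For intervals on a line they differ by a power of $T$.

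**Extended literature review.**

*Robustness against attacks.* Additive bounds are known for stochastic linear bandits (Bogunovic et al., 2021; He et al., 2022) and adversarial linear bandits (Liu et al., 2024; Di and Gu, 2026). Ye et al. (2023) prove them for realizable regression classes with a bounded eluder-type dimension. He et al. also identify the jump to linear regret under an unknown budget. These results do not determine the regret of a given policy class. The closest algorithm to ours is that of Yang et al. (2020), with regret $O(\sqrt{KT\log K}+KC\log T)$ in adversarial MAB. We borrow their idea of compensating for the attack at each scale of the sampling probability. Our lower bounds build on the argument of hiding a rarely played good arm (Bogunovic et al., 2021; Wang et al., 2024).

*Policy classes.* The star number is due to Hanneke and Yang (2015), and the eluder dimension to Russo and Van Roy (2013); see also Li et al. (2022). Foster et al. (2021) use policy versions of both for gap-dependent regret without attacks. We also use EXP4 (Auer et al., 2002), policy elimination (Dudík et al., 2011), exponential prices from online admission control (Awerbuch et al., 1993), and nets built from past contexts (Lazaric and Munos, 2009).

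## 2 Model: Contextual Bandits with Adversarial Attacks

Let $\Pi$ be a class of at least two maps from a context space $\mathcal X$ to $[K]$. Except in Theorems 3 and 11, it is finite, with $N=|\Pi|$. In each round $t\in[T]$:

1. The environment fixes a context $x_t$ and rewards $r_t\in[0,1]^K$.
2. The learner sees $x_t$ and pulls an arm $a_t$.
3. The attacker sees $a_t$ and $r_t$, and shows the learner a value $\tilde r_t\in[0,1]$.

The attacker has budget $C$ if $\sum_t|\tilde r_t-r_t(a_t)|\le C$ almost surely.

We consider four settings. In the first three, $r_t$ may depend arbitrarily on $x_t$ and the past.

- *Sequence $x$:* the contexts are a fixed sequence $x=(x_1,\dots,x_T)$.
- *Adversarial:* the contexts are any fixed sequence.
- *Hybrid:* the contexts are i.i.d. from an unknown distribution.
- *Stochastic:* the pairs $(x_t,r_t)$ are i.i.d. from an unknown distribution.

**Regret objective.** The pseudo-regret is
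$$\bar R_T=\sup_{\pi\in\Pi}\mathbb E\sum_{t}\big(r_t(\pi(x_t))-r_t(a_t)\big).$$
For a given algorithm and setting, $R(C)$ denotes its supremum over environments and attackers with budget $C$. We call $R(0)$ the *clean regret*. Tildes hide powers of $\log T$.

**Complexity measures.** The following object describes the places where an attacker can hide a good policy.

**Definition 1.** A *fan* in $x$ consists of policies $\pi_1,\dots,\pi_m$ and nonempty sets $Q_1,\dots,Q_m\subseteq[T]$ such that
$$\pi_i(x_t)\ne\pi_k(x_t)\quad\text{whenever } i\ne k,\ t\in Q_k,\ t\le\max Q_i .$$
Its *depth* is $\min_i|Q_i|$. For real $m>0$, let $D_x(m)$ be the largest depth of a fan with more than $m$ policies, or $0$ if there is none.

**Definition 2.** A list $(z_1,\pi_1),\dots,(z_m,\pi_m)$ in $\mathcal X\times\Pi$ is an *eluder sequence* if $\pi_i(z_k)\ne\pi_k(z_k)$ for all $k<i$. It is a *star* if this holds for all $k\neq i$.

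Let $\mathfrak e(n)$ be the largest length of an eluder sequence whose contexts form at most $n$ runs of equal values. Let $\mathfrak s(n)$ be the largest size of a star with at most $n$ distinct contexts. Put $\mathfrak e=\sup_n\mathfrak e(n)$, $\mathfrak s=\sup_n\mathfrak s(n)$, and
$$D_{\rm adv}(m)=\frac{T}{\min\{n:\mathfrak e(n)>m\}},\qquad D_{\rm sto}(m)=\frac{T}{\min\{n:\mathfrak s(n)>m\}},$$
with value $0$ if there is no such $n$.

For $K=2$, the numbers $\mathfrak e$ and $\mathfrak s$ are within one of the usual eluder dimension and star number. For MAB, both equal $K$.

We always have $\mathfrak s(n)\le\mathfrak e(n)\le\min\{Kn,N\}$. In a fan, the policies are distinct, and so are the pairs $(t,\pi_i(x_t))$ with $t\in Q_i$. Thus all three functions satisfy
$$D(m)\le KT/m,\qquad D(m)=0\ \text{ for } m\ge N. \tag{1}$$

## 3 Lower Bounds

The proofs for this section are in Appendix A.

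### 3.1 A General Lower Bound

**Theorem 3.** Let $1\le C\le B$, and consider any algorithm with $R(0)\le B$.

(a) In the sequence, adversarial and stochastic settings, with $D=D_x$, $D_{\rm adv}$ and $D_{\rm sto}$ respectively,
$$R(C)\ge \tfrac18\big(D(9B/C)-1\big)-B .$$
In the sequence setting, this holds even if the algorithm knows $x$.

(b) In the hybrid setting, if $\mathfrak e>m:=\lceil 8B/C\rceil$, then $R(C)\ge\frac18\lfloor T/m^2\rfloor-B$.

(c) In the adversarial, hybrid and stochastic settings, $R(8B)\ge T/8-B$.

Part (c) is the phenomenon recorded by He et al. (2022) and Wang et al. (2024, Theorem 3). It explains why we restrict attention to $C\le B$.

### 3.2 Two Lower Bounds for Logarithmic Factors

**Proposition 4.** In the adversarial setting, for $1\le C\le T$, every algorithm has
$$R(C)=\Omega\Big(\mathfrak e\,C\ln\big(1+\sqrt{T/C}\,/\,\mathfrak e\big)\Big).$$

**Proposition 5.** Let $h,k\ge2$ be integers with $h\mid T$, and let $1\le C\le T$. There are a class with $K=k+1$ and $N=k^h+1$, and a family of sequences with $D_x(h+2)\le T/h$, for which the following holds. Any algorithm with clean regret at most $kC/8$ on all these sequences has $R(C)\ge T/4$ on one of them.

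## 4 Algorithms with Known Attack Budget

Importance weighting magnifies an attack on a rarely played arm. Our defense is to treat some observed losses as zero, which gives credit to every policy that recommended the played arm. All rules in §4 and §5.1 use the following template.

> **Algorithm 1 (EXP4-D: EXP4 with Discarding).** Set $\eta=\sqrt{2\ln N/(KT)}$. In round $t$:
>
> 1. Let $q_t(\pi)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(\pi))$ and $p_t(a)=q_t\{\pi:\pi(x_t)=a\}$.
> 2. Draw $a_t\sim p_t$. A discard rule sets $d_t=1$ (discard) or $d_t=0$ (keep).
> 3. Observe the loss $y_t=1-\tilde r_t$ and set $\hat\ell_t(\pi)=(1-d_t)\,y_t\,\mathbf 1\{\pi(x_t)=a_t\}/p_t(a_t)$.

Arm $a$ has *level* $j\ge0$ in round $t$ if $2^{-j-1}<p_t(a)\le2^{-j}$. Let $\mathcal T_j(\pi)$ be the set of rounds in which the played arm has level $j$ and equals $\pi(x_t)$. Let $F_j(\pi)$ and $U_j(\pi)$ be the sums of $y_t$ over its discarded and kept rounds, respectively. Define
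$$\beta_j(\pi)=2^j\min\big\{2U_j(\pi),\ (2C-F_j(\pi))_+\big\}\le 2^{j+1}C .$$

**Lemma 6.** For any discard rule and any attacker with budget $C$, the expected regret against $\pi$ is at most
$$\sqrt{2KT\ln N}+C+\mathbb E\sum_t d_ty_t+\mathbb E\sum_j\beta_j(\pi).$$

So a policy is permanently safe at a level once $2C$ units of its loss have been discarded there. Call $\pi$ *$(j,c)$-young* in round $t$ if
$$\sum_{s\in\mathcal T_j(\pi),\,s<t}y_s<4c .$$

**Discard rule for known $C$.** Let $j_0=\lfloor\log_2\min\{\mathfrak e,\sqrt{KT/C}\}\rfloor$. Discard the round if $a_t$ has level $j\ge j_0$ and some $(j,C)$-young policy recommends it.

**Theorem 7.** In the adversarial setting, for $1\le C\le T$, this rule gives
$$R(C)=O\Big(\sqrt{KT\ln N}+\mathfrak e\,C\ln\big(1+\sqrt{KT/C}\,/\,\mathfrak e\big)\Big).$$

The first term is the usual EXP4 bound and does not involve $\mathfrak e$. For fixed $K$, the second matches Proposition 4, including the logarithm. The proofs are in Appendix B.

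## 5 Algorithms with Unknown Attack Budget

The algorithms in this section take a target $B$ as input in place of $C$. In §5.1 and §5.2 we set
$$\Lambda=10\ln(NT),\qquad \sqrt{KT\Lambda}\le B\le T,\qquad J=\lceil\log_2(KT/B)\rceil .$$
These choices imply
$$KT2^{-J}\le B,\qquad 2^J\Lambda\le2B,\qquad 4^J\Lambda\le4KT. \tag{2}$$
The proofs are in Appendix C.

### 5.1 EXP4-PD: An Algorithm for Adversarial Rewards

The rule of §4 protects every policy at once. On a benign sequence this is wasteful, because many policies never have much to lose. We therefore let a policy's claim to protection grow exponentially with the loss it has been charged.

> **Algorithm 2 (EXP4-PD: Priced Discarding).** Run Algorithm 1 with the following rule. Keep an account $(j,c,\lambda)$ for each $0\le j<J$, each power of two $c\in[1,2T]$, and each $\lambda$ that is such a power or $0$.
>
> 1. Let $u_t(\pi)$ be the loss kept so far in $\mathcal T_j(\pi)$. For $\lambda\ge1$, the account's *price* of arm $a$ is $\sum_\pi e^{u_t(\pi)/\lambda}/N$, summed over the $(j,c)$-young policies with $\pi(x_t)=a$. For $\lambda=0$, the price is $1$ if such a policy exists and $0$ otherwise.
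> 2. An open account *claims* the round if $a_t$ has level $j$ and price at least $1$. It closes permanently once the losses of its claimed rounds sum to more than $100B$.
> 3. Discard the round if it is claimed or if $a_t$ has level at least $J$.

**Theorem 8.** Algorithm 2 has clean regret $O(B\log^3T)$. Simultaneously for all $1\le C\le B$:

(a) on every sequence $x$, $\;R(C)=O\big(B\log^3T+D_x(B/C)\ln N\log T\big)$;

(b) in the adversarial setting, $\;R(C)=O\big(B\log^3T+D_{\rm adv}(B/C)\big)$.

The algorithm knows neither $x$ nor any of the complexity measures. To compare with Theorem 3, run it with input $\min\{9B,T\}$. Let $R'$ be the regret of any competitor with $R'(0)\le B$. Then in the adversarial setting,
$$R(C)=\tilde O\big(B+R'(C)\big)\quad\text{for all }1\le C\le B. \tag{3}$$
On each individual sequence, (3) holds with an extra factor $\ln N$, even if the competitor knows the sequence.

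That factor is nearly necessary in (a). In Proposition 5, take $h\approx T^{1/10}$, $k=h^2$, $B=T^{7/10}$ and $C=B/(h+2)$. Any algorithm with clean regret $\tilde O(B)$ then has linear regret under attack. Yet $D_x(B/C)\le T/h$, and $h=\Theta(\ln N/\ln T)$.

### 5.2 PE-Cover: An Algorithm for Stochastic Rewards

With stationary rewards, policies can be eliminated for good. We explore with small sets of surviving policies that together reproduce most recommendations of every survivor. Write $\mathcal S(z)=\{\pi(z):\pi\in\mathcal S\}$.

> **Algorithm 3 (PE-Cover: Phase Elimination with Covers).** Let $G=J+1$ and $W=\kappa G^2B$, for a large absolute constant $\kappa$. Phase $h$ has $T_h=2^h$ rounds. Play any policy in phase $0$, and set $V_1=\Pi$. In phase $h\ge1$:
>
> 1. For $j=0,\dots,J$, choose a nonempty $\mathcal S_j\subseteq V_h$ with $|\mathcal S_j|\le2^j$ that minimizes $\max_{\pi\in V_h}\#\{t\text{ in phase }h-1:\pi(x_t)\notin\mathcal S_j(x_t)\}$.
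> 2. In each round, draw $j$ uniformly and follow a uniform member of $\mathcal S_j$. Let $p(a\mid z)$ be the resulting arm probabilities.
> 3. For $\pi\in V_h$, let $I_j(\pi)$ be the rounds of this phase in which $j$ is the least index with $\pi(x_t)\in\mathcal S_j(x_t)$. Set
> $$\hat v(\pi)=\sum_{j=0}^J\min\Big\{|I_j(\pi)|,\ \sum_{t\in I_j(\pi)}\frac{\tilde r_t\mathbf 1\{a_t=\pi(x_t)\}}{p(a_t\mid x_t)}\Big\}.$$
> 4. Set $V_{h+1}=\{\pi\in V_h:\hat v(\pi)\ge\max_{V_h}\hat v-2W\}$.

**Theorem 9.** In the stochastic setting, Algorithm 3 has clean regret $O(B\log^3T)$. Simultaneously for all $1\le C\le B$,
$$R(C)=O\big(B\log^3T+D_{\rm sto}(B/C)\log T\big).$$

By Theorem 3, the comparison (3) therefore also holds in the stochastic setting. If $C$ is known, tuning $B$ gives regret $\tilde O(\sqrt{KT\ln N}+\min\{\mathfrak sC,\sqrt{KTC}\})$.

### 5.3 Additive versus Multiplicative Bounds

Random contexts limit the depth of fans, and this produces the additive $C^2$ term.

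**Proposition 10.** For i.i.d. contexts and $m>0$,
$$\mathbb E\,D_x(m)\le 2K\mathfrak s\,T/m^2+O(\mathfrak s\ln(NT)).$$

**Theorem 11 (Trichotomy).** Let $K=2$, and let $\Pi$ have finite VC dimension, under the usual measurability conditions. In the hybrid setting, define
$$\Psi(B,C)=\begin{cases}0&\text{if }\Pi\text{ is finite},\\ T(C/B)^2&\text{if }\Pi\text{ is infinite and }\mathfrak s<\infty,\\ TC/B&\text{if }\mathfrak s=\infty.\end{cases}$$
In the stochastic setting, replace the middle value by $0$. The following hold for $\sqrt T\le B\le T$, with constants depending only on $\Pi$.

(a) One algorithm has $R(C)=\tilde O(B+\Psi(B,C))$ for all $0\le C\le B$.

(b) Every algorithm with $R(0)\le B$ has $B+R(C)=\Omega(\Psi(B,C))$ for all $1\le C\le B$.

(c) For known $1\le C\le T$, the minimax regret is as in Table 1.

**Conclusion Remark.** The dependence of regret on an attack budget is governed by the fans, stars and eluder sequences of the policy class. The forms $\sqrt T+C^2$ and $C\sqrt T$ of Wang et al. (2024) are the two that occur for infinite VC classes in the hybrid setting. Our results leave three matters open. The unknown-budget bounds lose powers of $\log T$. The algorithms enumerate policies, and Algorithm 3 enumerates sets of them. Finally, we do not treat targets below $\sqrt{KT\Lambda}$.

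## A Proofs for Lower Bounds

**Lemma 12.** Let the contexts be fixed or i.i.d., and let $m\ge1$. Suppose that policies $\pi_0,\dots,\pi_m$, deadlines $\tau_0=T,\tau_1,\dots,\tau_m$, and sets $M_k\subseteq[\tau_k]\times\mathcal X$ for $k\ge1$ satisfy:

1. $\pi_i(z)\ne\pi_k(z)$ whenever $i\ne k$, $(t,z)\in M_k$ and $t\le\tau_i$;
2. each count $n_k=\#\{t:(t,x_t)\in M_k\}$ is at least $L$ with probability at least $1/2$.

If $R(0)\le B$ and $m\ge8B/C$, then $R(C)\ge L/8-B$. If the contexts are i.i.d. and every $M_k$ has the form $[T]\times\{z_k\}$, the environments used are stochastic.

*Proof.* Define a base environment as follows. Whenever $(t,x_t)\in M_k$, mark the arm $\pi_k(x_t)$ with $k$ and give it reward $0$. All other rewards are $1/2$. By condition 1, no arm has two marks, and $\pi_0$ never uses a marked arm.

Let $Z_k$ count the pulls of arms marked $k$. The clean regret is $\frac12\sum_k\mathbb EZ_k\le B$. So some $i$ has $\mathbb EZ_i\le2B/m\le C/4$.

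In a second environment, arms marked $i$ pay $1$, and all rewards after round $\tau_i$ are $1/2$. By condition 1, $\pi_i$ is optimal in every round. The attacker turns the first $\lfloor C\rfloor$ observed ones into zeros.

Couple the contexts and the learner's coins in the two runs. If $Z_i\le C$ in the base run, the runs agree through round $\tau_i$. The event $\{Z_i\le C,\ n_i\ge L\}$ has probability at least $1/4$. Hence the regret in the second environment is at least
$$\tfrac12\mathbb E\big[(n_i-Z_i)\mathbf 1\{Z_i\le C\}\big]\ge\tfrac12\big(L/4-2B/m\big)\ge L/8-B.\qquad\square$$

**Proof of Theorem 3.** (a) A fan or star with more than $9B/C$ members has more than $8B/C$ members besides any chosen one.

For a fan, let $\pi_0$ be a member with the largest $\max Q_i$. For the other members, take $M_i=Q_i\times\mathcal X$ and $\tau_i=\max Q_i$. Lemma 12 applies with $L$ equal to the depth.

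For an eluder sequence with at most $n\le T$ runs, show the context of each run for $\lfloor T/n\rfloor$ consecutive rounds. Let $Q_i$ be the block of entry $i$. Policies in the same run choose distinct arms there, so this is a fan of depth $\lfloor T/n\rfloor$. For $n>T$ the claim is vacuous.

For a star on at most $n$ contexts, draw these contexts uniformly. Let one member be $\pi_0$, and take $M_i=[T]\times\{z_i\}$ for the others. A binomial variable is at least the floor of its mean with probability at least $1/2$, so $L=\lfloor T/n\rfloor$ works.

(b) Take an eluder sequence of length $m+1$, and call its last policy $\pi_0$. Draw contexts uniformly from the list $z_1,\dots,z_m$. Form $m$ consecutive blocks of length $\lfloor T/m\rfloor$. Let $M_i$ be block $i$ times $\{z_i\}$, and let $\tau_i$ be the end of that block. Lemma 12 applies with $L=\lfloor T/m^2\rfloor$.

(c) Repeat one context on which two policies disagree, and take $m=1$ and $L=T$. $\square$

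The last construction also shows that, in these three settings,
$$R(C)\ge C/16\quad\text{for }0<C\le T. \tag{4}$$
Indeed, if $R(C)\le C/8$, then Lemma 12 with $B=R(C)$ gives $2R(C)\ge T/8$.

**Proof of Proposition 4.** Write $R=R(C)$. Put $n=\min\{\mathfrak e-1,\lfloor\sqrt{T/C}\rfloor\}\ge1$ and $b=\lfloor T/n\rfloor$, and take an eluder sequence of length $n+1$.

In block $i\le n$ of the base environment, show $z_i$ for $b$ rounds and let arm $\pi_i(z_i)$ pay $0$. All other rewards are $1/2$. The policy $\pi_{n+1}$ always earns $1/2$.

Let $s_0=\lfloor R+C\rfloor+1$. By (4), $s_0\le33R$. Consider the positions $(s,8s]$ of block $i$, where $s\ge s_0$ and $8s\le b$. Let $Z$ count the pulls of $\pi_i(z_i)$ in this window. We claim that $\mathbb EZ>C/2$.

Suppose not. Let that arm pay $1$ in the window, set all later rewards to $1/2$, and hide the ones as in Lemma 12. The regret against $\pi_i$ before the window is at least $-s/2$. Within the window it is nonnegative, and with probability at least $1/2$ it is at least $(7s-C)/2\ge3s$. So its expectation is at least $s>R$, a contradiction.

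Sum over all blocks and over $s=s_0,8s_0,\dots$. The clean regret then gives
$$R\ge\frac{nC}4\Big(\log_8\frac{T}{66nR}-1\Big).$$
Write $R=\rho nC$ and $A=T/(n^2C)\ge1$. The inequality reads $A\le528\rho\,8^{4\rho}$, so $\ln(1+A)\le537\rho$. Thus $R=\Omega(nC\ln(1+\sqrt A))$.

If $n=\mathfrak e-1$, this is the claim. Otherwise it is $\Omega(\sqrt{TC})$, which implies the claim because $\ln(1+u)\le u$. $\square$

**Proof of Proposition 5.** The arms are $0,\dots,k$, and the contexts are words over $[k]$ of length less than $h$. The class contains $\pi_0\equiv0$ and a policy $\pi_\sigma$ for each $\sigma\in[k]^h$. On a prefix $w$ of $\sigma$, the policy $\pi_\sigma$ plays $\sigma_{|w|+1}$. Elsewhere it plays $0$. The sequence $x^\sigma$ has $h$ equal blocks and shows $\sigma_1\cdots\sigma_{i-1}$ in block $i$.

A fan in $x^\sigma$ with more than $h+2$ policies contains two whose words first differ from $\sigma$ at the same position $i$. These two agree outside block $i$. So the one with the smaller $\max Q$ has its set $Q$ inside that block. Hence $D_{x^\sigma}(h+2)\le T/h$.

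Let arm $0$ pay $1/2$ and all other arms pay $0$, and draw $\sigma$ uniformly. The expected number of nonzero pulls is at most $kC/4$. During block $i$, the letter $\sigma_i$ is independent of everything the learner has seen. So for some $\sigma$, the number $Z$ of rounds with $a_t=\pi_\sigma(x_t)$ satisfies $\mathbb EZ\le C/4$.

Now let the arms of $\pi_\sigma$ pay $1$, and hide them as in Lemma 12. The regret is at least $\frac12(\frac34T-\frac14C)\ge T/4$. $\square$

## B Proofs for Upper Bounds with Known Attack

**Proof of Lemma 6.** Let $\ell_t=1-r_t$ and $c_t=|y_t-\ell_t(a_t)|$. For nonnegative losses, exponential weights satisfies
$$\sum_t\langle q_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(\pi)\le\frac{\ln N}\eta+\frac\eta2\sum_t\langle q_t,\hat\ell_t^2\rangle .$$
We have $\langle q_t,\hat\ell_t^2\rangle\le1/p_t(a_t)$, whose mean is at most $K$. So the right side has mean at most $\sqrt{2KT\ln N}$.

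Since $\langle q_t,\hat\ell_t\rangle=(1-d_t)y_t$, the learner's true loss is at most $\sum_t\langle q_t,\hat\ell_t\rangle+\sum_td_ty_t+C$.

The expected true loss of $\pi$ is the mean of $\sum_j\sum_{t\in\mathcal T_j(\pi)}\ell_t(a_t)/p_t(a_t)$. It therefore remains to show that
$$\sum_{t\in\mathcal T_j(\pi)}\frac{(1-d_t)y_t-\ell_t(a_t)}{p_t(a_t)}\le\beta_j(\pi).$$
Here $2^j\le1/p_t(a_t)<2^{j+1}$. Each numerator is at most $(1-d_t)y_t$, which gives the bound $2^{j+1}U_j(\pi)$. Each numerator is also at most $c_t-d_ty_t$, which gives the bound $2^{j+1}C-2^jF_j(\pi)$. $\square$

A *cell* is a pair $(t,a)$ of a round and an arm. The next lemma shows that a few policies account for nearly all cells that need protection.

**Lemma 13.** Let $\mathcal U$ be a set of cells, and let $(\tau_\pi)_{\pi\in\Pi}$ be deadlines. Put
$$H_\pi=\{(t,a)\in\mathcal U:\pi(x_t)=a,\ t\le\tau_\pi\},\qquad H(\mathcal S)=\bigcup_{\pi\in\mathcal S}H_\pi .$$

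(a) For every $n\ge1$ there is a set $\mathcal S$ with $|\mathcal S|\le\mathfrak e(n)$ such that $H(\Pi)\setminus H(\mathcal S)$ has at most $\mathfrak e(n)/n$ cells in each round.

(b) For every $m>0$ there is a set $\mathcal S$ with $|\mathcal S|\le m$ such that $|H_\pi\setminus H(\mathcal S)|\le D_x(m)$ for all $\pi$.

*Proof.* (a) Start from $H(\Pi)$ and scan the rounds backwards. If a round has more than $\mathfrak e(n)/n$ remaining cells, select all of them. For each selected cell, add to $\mathcal S$ a policy $\pi$ whose set $H_\pi$ contains it, and delete $H_\pi$.

A chosen policy cannot use a selected cell of an earlier round, because that cell would have been deleted. Cells selected in the same round have distinct arms. So the selected contexts and policies, in time order, form an eluder sequence.

Any $n$ selected rounds would give such a sequence with at most $n$ runs and more than $\mathfrak e(n)$ entries. Hence fewer than $n$ rounds are selected, and $|\mathcal S|\le\mathfrak e(n)$. Each round is left with at most $\mathfrak e(n)/n$ cells.

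(b) Write $D=D_x(m)$, and choose $\mathcal S$ to maximize $|H(\mathcal S)|-(D+\frac12)|\mathcal S|$. Adding a policy does not increase this value, so $|H_\pi\setminus H(\mathcal S)|\le D$ for all $\pi$. Removing one does not increase it either. So each $\pi\in\mathcal S$ has at least $D+1$ cells in $H_\pi\setminus H(\mathcal S\setminus\{\pi\})$. Let $Q_\pi$ be the rounds of these cells.

Suppose that $\pi'\in\mathcal S\setminus\{\pi\}$, $t\in Q_\pi$ and $t\le\max Q_{\pi'}$. Then $t\le\tau_{\pi'}$, while $(t,\pi(x_t))\notin H_{\pi'}$. Thus $\pi'(x_t)\ne\pi(x_t)$. So $\mathcal S$, if nonempty, is a fan of depth greater than $D$, which forces $|\mathcal S|\le m$. $\square$

**Proof of Theorem 7.** Let $u=\sqrt{KT/C}\ge1$, and fix $j\ge j_0$. For each $\pi$, either all rounds of $\mathcal T_j(\pi)$ are discarded, or $F_j(\pi)\ge4C$. In both cases $\beta_j(\pi)=0$. The lower levels contribute at most $2^{j_0+1}C\le2C\min\{\mathfrak e,u\}$.

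Apply Lemma 13(a) with $n>\mathfrak e$. Take $\mathcal U$ to be the played cells of level $j$, and $\tau_\pi$ to be the last round in which $\pi$ is $(j,C)$-young. The discarded cells of level $j$ form $H(\Pi)$, so they are covered by at most $\mathfrak e$ sets $H_\pi$. Each of these sets carries observed loss at most $4C+1\le5C$.

Also, the expected number of played cells of level $j$ is at most $KT2^{-j}$. Therefore
$$\mathbb E\sum_td_ty_t\le C\sum_{j\ge j_0}\min\{5\mathfrak e,\ u^22^{-j}\}.$$
If $\mathfrak e\ge u$, this is at most $4Cu$. If $\mathfrak e<u$, at most $2\log_2(u/\mathfrak e)+2$ of these levels have $2^j\le u^2/\mathfrak e$, and the others contribute at most $2C\mathfrak e$.

Finally, $1\le\min\{\mathfrak e,u\}\le\mathfrak e\log_2(1+u/\mathfrak e)$. Lemma 6 completes the proof. $\square$

## C Proofs for Upper Bounds with Unknown Attack

We use a standard concentration bound. Let $Y_t\in[0,1]$ be adapted, with conditional means $\bar Y_t$. Each of the inequalities
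$$\sum_tY_t\le2\sum_t\bar Y_t+\gamma,\qquad\sum_t\bar Y_t\le2\sum_tY_t+2\gamma \tag{5}$$
fails with probability at most $e^{-\gamma}$. This follows from Markov's inequality, since the conditional means of $e^{Y_t}$ and $e^{-Y_t}$ are at most $e^{2\bar Y_t}$ and $e^{-\bar Y_t/2}$.

### Proof of Theorem 8

There are $O(\log^3T)$ accounts, and each claims loss at most $100B+1$. By (2), the levels $j\ge J$ cause at most $B$ discards in expectation. They have $\beta_j=0$. By Lemma 6, it remains to bound $\sum_{j<J}\beta_j(\pi)$.

If $C\le\Lambda$, this sum is at most $2^{J+1}\Lambda\le4B$. This also covers the clean regret. Assume from now on that $\Lambda<C\le B$, and let $c\in[C,2C)$ be a power of two. We show that, at each level that needs protection, a suitable account never closes.

**Setup for one account.** Fix $j<J$ and an account $(j,c,\lambda)$. "Young" means $(j,c)$-young. Let $y_t(a)$ be the loss the attacker would show if $a$ were pulled, with the attacker's coins drawn before $a_t$.

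Define $H_\pi$ as in Lemma 13. Take $\mathcal U$ to be *all* cells of level $j$, played or not, and take $\tau_\pi$ to be the last round in which $\pi$ is young. The loss actually observed on $H_\pi$ is at most $4c+1$. So (5) with $\gamma=\Lambda$ gives
$$\sum_{(t,a)\in H_\pi}p_t(a)y_t(a)\le2(4c+1)+2\Lambda\le20C\quad\text{for all }\pi. \tag{6}$$

If the account is open and $a$ has level $j$, let $Y_t(a)=y_t(a)\min\{1,\text{price}_t(a)\}$. Otherwise let $Y_t(a)=0$. Put
$$Z=\sum_tY_t(a_t),\qquad \bar Z=\sum_{t,a}p_t(a)Y_t(a).$$
The account claims loss at most $Z$, and (5) gives
$$Z\le2\bar Z+\Lambda. \tag{7}$$

Each part below uses at most one nonrandom account per level. Hence (6) and (7) hold at all levels except with probability $J(N+1)e^{-\Lambda}$. Since $\sum_j\beta_j\le4T^2$ always, this exception contributes $O(1)$ to the regret. We now assume (6) and (7).

**Part (a).** Let $D=D_x(B/C)$. Let $\lambda$ be the least power of two that is at least $\max\{1,8\cdot2^{-j}D\}$. We claim that
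$$\beta_j(\pi)\le2^{j+1}(\lambda\ln N+1). \tag{8}$$
If $\lambda\ln N>c$, this follows from $\beta_j\le2^{j+1}C$. Otherwise $\lambda\le c$, because both are powers of two and $\ln N>1/2$. So the account $(j,c,\lambda)$ exists.

Let $w_t(\pi)=e^{u_t(\pi)/\lambda}/N$, where we stop updating $u_t(\pi)$ once $\pi$ is no longer young. These weights are nondecreasing. Their sum $\Phi_t$ starts at $1$.

While the account is open, $\Phi_t$ changes only in kept rounds of level $j$, where the price is below $1$. Its increase is then
$$\text{price}_t(a_t)\,(e^{y_t/\lambda}-1)\le2Y_t(a_t)/\lambda .$$
So in the last open round $t^*$ we have $\Phi_{t^*}\le1+2Z/\lambda$.

Take $\mathcal S$ from Lemma 13(b) with $m=B/C$. By (6), the cells of $H(\mathcal S)$ contribute at most $20B$ to $\bar Z$. Outside $H(\mathcal S)$, each policy enters the price of at most $D$ cells of level $j$. Each such cell has probability at most $2^{-j}$. Therefore
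$$\bar Z\le20B+2^{-j}D\,\Phi_{t^*}\le20B+\lambda/8+Z/4 .$$
With (7), this gives $Z\le80B+\lambda/2+2\Lambda\le83B$. Hence the account never closes.

It follows that a round of $\mathcal T_j(\pi)$ in which $\pi$ is young can be kept only if $w_t(\pi)<1$. So the loss kept while $\pi$ is young is at most $\lambda\ln N+1$. If $\pi$ is young in every round of $\mathcal T_j(\pi)$, this bounds $U_j(\pi)$ and proves (8). Otherwise $F_j(\pi)\ge4c-(c+1)\ge2C$, and $\beta_j(\pi)=0$.

Now sum (8) over $j<J$, using $\lambda\le2+16\cdot2^{-j}D$ and (2):
$$\sum_{j<J}\beta_j(\pi)\le4B+32JD\ln N .$$

**Part (b).** Let $n_0=\min\{n:\mathfrak e(n)>B/C\}$, possibly infinite. If $n_0=1$, the bound is trivial. Otherwise put $n=\min\{n_0-1,T\}$. Then $\mathfrak e(n)\le B/C$ and $T/n\le2D_{\rm adv}(B/C)+1$.

The levels with $2^jC<T/n$ contribute at most $4T/n$ in total. At any other level, use the account $(j,c,0)$. Its price vanishes on cells of level $j$ outside $H(\Pi)$. Lemma 13(a) and (6) give
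$$\bar Z\le20C\,\mathfrak e(n)+2^{-j}T\,\mathfrak e(n)/n\le21B .$$
Thus $Z\le43B$, and the account never closes. Every round of $\mathcal T_j(\pi)$ in which $\pi$ is young is then discarded, so $\beta_j(\pi)=0$. $\square$

### Proof of Theorem 9

As in part (b) above, it suffices to prove regret $O(B\log^3T+(T/n)\log T)$ whenever $\mathfrak s(n)\le B/C$. The clean bound follows by taking $C=1$ and $n=\lfloor B/K\rfloor$.

Let $P$ be the context distribution and $\mu(\pi)$ the mean reward of $\pi$. Fix a completed phase $h\ge1$, and put
$$g(\mathcal S)=\max_{\pi\in V_h}P\{z:\pi(z)\notin\mathcal S(z)\}.$$

**Small covers exist.** For $\epsilon>0$, choose $\mathcal S\subseteq V_h$ to maximize $\mathbb E_{z\sim P}|\mathcal S(z)|-\epsilon|\mathcal S|$. Adding a policy does not help, so $g(\mathcal S)\le\epsilon$. Removing one does not help either, so each member is alone on its arm with probability at least $\epsilon$. In particular, $|\mathcal S|\le K/\epsilon$.

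For $\epsilon=1/n$, draw $n$ independent contexts. Each member is alone on one of them with probability at least $1/2$. The members for which this happens form a star. Hence $|\mathcal S|\le2\mathfrak s(n)$.

Let $\epsilon_j$ be the least value of $g$ over nonempty subsets of $V_h$ of size at most $2^j$. We have shown that
$$\epsilon_j\le K2^{-j},\qquad\text{and}\qquad\epsilon_j\le1/n\ \text{ if }2^j\ge2B/C. \tag{9}$$

**The algorithm finds them.** Apply (5) with $\gamma=2^j\Lambda$ to the contexts of phase $h-1$. Take a union bound over the at most $N^{2^j+1}$ pairs $(\mathcal S,\pi)$ drawn from all of $\Pi$, which accounts for the dependence of $V_h$ on those contexts. This gives
$$g(\mathcal S_j)\le4\epsilon_j+8\cdot2^j\Lambda/T_h. \tag{10}$$
By (2) and (9), it follows that $T_h\,g(\mathcal S_j)\le36KT2^{-j}$.

**Estimation error.** Given the earlier phases, the triples $(x_t,r_t,a_t)$ of this phase are i.i.d., since the attack does not affect sampling within a phase. Fix $\pi\in V_h$. Let $v_j=\sum_{t\in I_j(\pi)}r_t(\pi(x_t))$, which lies in $[0,|I_j(\pi)|]$.

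On $I_j(\pi)$, the importance weights are at most $2^jG$. For $j\ge1$, a round belongs to $I_j(\pi)$ with probability at most $g(\mathcal S_{j-1})$. So the error of the *unattacked* weighted sum, as an estimate of $v_j$, has mean zero and variance at most $72GKT$. Bernstein's inequality bounds this error by
$$O\big(\sqrt{GKT\Lambda}+2^jG\Lambda\big)=O(GB).$$
The attack adds at most $2^jGC$, and clipping does not increase the error. Therefore the $j$th term of $\hat v(\pi)$ differs from $v_j$ by at most
$$\min\{|I_j(\pi)|,\ O(GB)+2^jGC\}.$$

Let $j^*$ be the least integer with $2^{j^*}\ge2B/C$. The terms with $j\le j^*$ have total error $O(G^2B)$.

By (5), for each $j$, at most $2T_hg(\mathcal S_j)+\Lambda$ rounds have $\pi(x_t)\notin\mathcal S_j(x_t)$. If $j^*<J$, then (9) and (10) show that the terms with $j>j^*$ have total error at most $8T_h/n+O(B)$. Likewise, only $O(B)$ rounds belong to no $I_j(\pi)$.

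Finally, Hoeffding's inequality puts $\sum_tr_t(\pi(x_t))$ within $O(B)$ of $T_h\mu(\pi)$. For a large enough absolute constant $\kappa$, we obtain
$$|\hat v(\pi)-T_h\mu(\pi)|\le W+8T_h/n. \tag{11}$$
By a union bound, (11) holds for all completed phases and all active policies with probability $1-O(1/T)$.

**Regret.** If the best policy in $V_h$ is eliminated, then (11) shows that the empirical leader, which survives, is worse by at most $16/n$. Moreover, every survivor is within $4W/T_h+16/n$ of the best policy in $V_h$.

So every policy played in phase $h+1$ is within $4W/T_h+16h/n$ of the best policy in $\Pi$. Multiplying by $T_{h+1}$ and summing over $h$ gives regret $O(W\log T+(T/n)\log T)$. $\square$

### Proof of Proposition 10

For $V\subseteq\Pi$, let $A(\pi,V)=\{z:\pi(z)\notin V(z)\}$. Take a minimal $V'\subseteq V$ with $V'(z)=V(z)$ for all $z$. Each of its members is alone on its arm at some context, so $|V'|\le\mathfrak s$. Hence there are at most $(N+1)^{\mathfrak s+1}$ distinct sets $A(\pi,V)$.

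Put $\Gamma=\ln(T^3(N+1)^{\mathfrak s+1})$. By (5), with probability at least $1-1/T$, every such set $A$ and every interval $I\subseteq[T]$ satisfy
$$\#\{t\in I:x_t\in A\}\le2|I|\,P(A)+\Gamma. \tag{12}$$

Consider a fan with $m'>m$ policies, ordered by increasing $\max Q_i$. Put
$$A_i=A(\pi_i,\{\pi_{i+1},\dots,\pi_{m'}\}),\qquad I_i=[\min Q_i,\max Q_i].$$
Every $t\in Q_i$ has $t\in I_i$ and $x_t\in A_i$.

The policies $\pi_i$ with $z\in A_i$ choose distinct arms at $z$. So $\sum_iP(A_i)\le K$.

For any round $\tau$, the entries $(x_{\min Q_i},\pi_i)$ with $\tau\in I_i$ form a star, because $\min Q_k\le\tau\le\max Q_i$ for any two of them. So $\sum_i|I_i|\le\mathfrak sT$.

By Cauchy–Schwarz, $\sum_i\sqrt{|I_i|P(A_i)}\le\sqrt{K\mathfrak sT}$. Thus some $i$ has $|I_i|P(A_i)\le K\mathfrak sT/m^2$. By (12), the depth of the fan is at most $2K\mathfrak sT/m^2+\Gamma$. The failure event adds at most $1$ to the expectation. $\square$

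### Proof of Theorem 11

(a) We first reduce to finite subclasses. Let $d$ be the VC dimension. Restart after rounds $1,2,4,\dots$. At each restart, keep one policy for each labeling of the contexts seen so far, adding a second policy if only one is kept. By Sauer's lemma, the subclass has $\ln N=O(d\ln T)$. Its star number is at most $\mathfrak s$.

We use the following bound of Blumer et al. (1989). Fix $\pi$ and draw $n$ i.i.d. contexts. With probability at least $1-\delta$, every policy that agrees with $\pi$ on them has disagreement probability $O((d\ln(en)+\ln(1/\delta))/n)$. Taking $\delta=1/T$, replacing $\pi$ by its representative costs $O(d\ln T)$ expected regret per epoch.

In each epoch, run the relevant algorithm with horizon $T$ and stop it early. The bound of Theorem 8 still applies, since the later rewards can be taken to be all equal. The bound of Theorem 9 still applies, since its proof bounds each phase separately.

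Use the input $\theta B\sqrt{K\Lambda}$, with $\theta\ge1$ chosen below. If this exceeds $T$, the claim is trivial. The case $C<1$ follows from $C=1$.

- In the hybrid setting, condition on the contexts and apply Theorem 8(a). For finite $\Pi$, take $\theta=|\Pi|$, so that the depth vanishes by (1). Otherwise take $\theta=1$. Bound the expected depth by Proposition 10 if $\mathfrak s<\infty$, and by (1) if $\mathfrak s=\infty$.
- In the stochastic setting, apply Theorem 9. If $\mathfrak s<\infty$, take $\theta=\mathfrak s$, so that $D_{\rm sto}$ vanishes. Otherwise take $\theta=1$ and use (1).

(b) If $\mathfrak s=\infty$, then $\mathfrak s(n)\ge n$ for all $n$. So $D_{\rm sto}(9B/C)\ge TC/(10B)$, and Theorem 3(a) applies. This also covers the hybrid setting, which contains the stochastic one.

Next, every infinite class has $\mathfrak e=\infty$. Given an infinite set of policies, choose a context on which they do not all agree. Infinitely many of them share one arm there. Append that context together with a policy that chooses another arm, and repeat within the infinite subset. Theorem 3(b) now gives the bound $\Omega(T(C/B)^2)$ in the hybrid setting.

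(c) For the upper bounds, apply (a) with $B$ equal to the maximum of $\sqrt T$ and, according to the form of $\Psi$, one of $C$, $C^{2/3}T^{1/3}$ and $\sqrt{CT}$.

For the lower bounds, (4) and the two-armed $\Omega(\sqrt T)$ bound of Auer et al. (2002) give $R(C)=\Omega(C+\sqrt T)$. Apply (b) with $B=\max\{R(C),C,\sqrt T\}=O(R(C))$. This gives $B=\Omega(\Psi(B,C))$, and solving for $B$ yields the remaining rates. $\square$
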